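# A Short Proof of the Representational Upper Bound of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of parents allowed to a node limits the functions that a Bayesian network can compute as a classifier. Zhang and Ling (2002) showed that computing a function containing an $m$-XOR requires a node with at least $m$ parents. In this paper, we derive their theorem directly for general networks by comparing two products. The argument covers nominal attributes, any number of classes, ties and zero probabilities. It also shows that a single conditional probability table must involve the class and all $m$ attributes of the XOR.

## 1. Introduction

A Bayesian network (BN) describes a distribution on finitely many nominal variables by a directed acyclic graph, with one conditional probability table for each node. The probability of a joint assignment $z$ is

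$$P(z)=\prod_{A} p(z_A \mid z_{pa(A)}), \tag{1}$$

where $A$ ranges over the nodes and $pa(A)$ is the set of parents of $A$. The table of $A$ depends only on $A$ and its parents, which together form the *family* of $A$.

To use a BN as a classifier, one selects a class node and predicts its most probable value given all the other nodes, which are called attributes. If the class is a parent of every attribute, the network is an Augmented Naive Bayes (ANB).

Which functions can be computed in this way when the families are small? The main theorem of Zhang and Ling (2002) gives a necessary condition: if every node has fewer than $m$ parents, then no restriction of the classifier is an XOR of $m$ attributes.

Our proof treats the class as one more bit of the XOR. On the resulting cube of dimension $m+1$, the correctly labelled examples are the even vertices and the wrongly labelled examples are the odd vertices. The classifier must favour the even half, but a table that omits any one of the $m+1$ variables contributes equally to both halves.

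## 2. Related Work

Zhang and Ling (2002) reach the theorem in stages. They first treat an ANB whose attributes all belong to the XOR, multiplying inequalities between odds and cancelling terms case by case. They repeat this analysis for an ANB with further attributes. Finally, they cut a general BN down to the Markov blanket of the class and rebuild it as an ANB without increasing the maximum number of parents. The result also appears in Ling and Zhang (2002). The idea of multiplying inequalities over even and odd assignments is taken from their proof.

The shortest earlier route that we know goes through polynomials. Sign representations of BN classifiers by polynomials were developed by Jaeger (2003) and Varando et al. (2015), and Chubarian et al. (2025, Section 3) give a brief derivation for binary ANBs. One assumes positive probabilities, forms the log-odds of two classes, cancels the tables that omit the class, and expands the rest as a polynomial of low degree. One then applies the theorem of Minsky and Papert (1969) that parity on $m$ bits is not the sign of a polynomial of degree below $m$, which has a short proof by orthogonality (Aspnes et al., 1994). Zero probabilities require a further argument, since the logarithms need not exist.

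Varando et al. (2018) use finite differences of the log-odds to show, for positive distributions, that the attributes of an XOR form a clique in the moral graph. That conclusion alone does not give the bound on parents. If each pair of $m$ attributes has its own common child, then these attributes form such a clique in an ANB with at most three parents per node, however large $m$ is.

Our Lemma 1 is the multiplicative form of the orthogonality just mentioned. The resulting equality of even and odd products is classical for log-linear models. It goes back to Bartlett (1935) for three variables; see Geiger et al. (2006) and Kahle (2008) for the general theory.

The contribution here is to apply that identity to the joint distribution on a cube that includes the class. This removes the reduction to ANB and the case analysis of the original proof. It also removes the odds, logarithms, polynomial expansion and positivity assumption of the polynomial route. The proof below relies on none of the results cited above.

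## 3. The Representational Upper Bound of General Bayesian Networks

### 3.1 The Orders of Functions and Networks

We use the complexity measures of Zhang and Ling (2002), in the form that allows any number of classes.

**Definition 1** *The structural order $O_s(G)$ of a BN $G$ is the largest number of parents of any of its nodes.*

**Definition 2** *Let $f$ be a function of nominal attributes, and let $m\ge 1$. Choose $m$ attributes, two distinct values for each, and two distinct classes, and name the members of each pair $0$ and $1$. Fix the values of all remaining attributes. We say that $f$ contains an $m$-XOR if these choices can be made so that*

$$f(x)=(x_1+\cdots+x_m) \bmod 2 \qquad \text{for all } x\in\{0,1\}^m .$$

*The order $O_f(f)$ is the largest such $m$, or $0$ if there is none.*

**Definition 3** *Let $C$ be a node of a BN $G$, and let $e$ be an assignment to all other nodes with $P(e)>0$. The classification function $f_C$ maps $e$ to the value $c$ that maximizes $P(c\mid e)$, or equivalently $P(e,c)$. Ties are broken by a fixed ordering of the classes. The representational order of $G$ is $O_r(G)=\max_C O_f(f_C)$.*

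The condition $P(e)>0$ says only that the conditional probability exists. The tie rule extends that of Zhang and Ling, whose inequality (4) gives ties to the positive class.

### 3.2 The Proof of the Upper Bound

Call a vertex of the cube $\{0,1\}^d$ *even* or *odd* according to the sum of its coordinates. We need one observation.

**Lemma 1** *If a real function $g$ on $\{0,1\}^d$ does not depend on one of the coordinates, then $\prod_{z\text{ even}} g(z)=\prod_{z\text{ odd}} g(z)$.*

**Proof:** Flipping that coordinate is a bijection from the even vertices to the odd vertices, and it preserves $g$. $\square$

**Theorem 1** *Let $C$ be any node of a BN $G$. If $f=f_C$ contains an $m$-XOR, then some family of $G$ includes $C$ and all $m$ attributes of the XOR. Consequently, $O_r(G)\le O_s(G)$.*

**Proof:** With the choices of Definition 2, $P$ and all the tables become functions of $z=(x,c)\in\{0,1\}^{m+1}$. The even vertices are the points $(x,f(x))$, and the odd vertices are the points $(x,1-f(x))$.

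By Definition 3, each $P(x,f(x))$ is positive and at least $P(x,1-f(x))$. The inequality is strict for half of the $x$, namely those where $f(x)$ is the class that would lose a tie between the two. Multiplying over all $x$ gives

$$\prod_{z\text{ even}}P(z)\;>\;\prod_{z\text{ odd}}P(z). \tag{2}$$

Since $P$ is the product of the tables, some table has different products over the even and the odd vertices. By Lemma 1, that table depends on all $m+1$ coordinates. Its family therefore includes these $m+1$ variables, so its node has at least $m$ parents. $\square$

For example, when $m=2$, inequality (2) reads

$$P(000)\,P(011)\,P(101)\,P(110)\;>\;P(001)\,P(010)\,P(100)\,P(111).$$

If any one position is deleted, the four strings on either side become $00, 01, 10, 11$ in some order. Only a table that sees all three positions can make the two sides differ.

## 4. The Scope of the Upper Bound

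The remarks in this section are not needed for the proof. They show that the bound is attained and explain the conventions in Definition 3.

### 4.1 The Case of ANB

The inequality $O_r(G)\le O_s(G)$ is Theorem 2 of Zhang and Ling (2002). Their Theorem 1 is the special case in which $G$ is an ANB and $C$ is its root.

The bound is attained already by an ANB. Let $C,A_1,\dots,A_{m-1}$ be independent uniform bits, and set

$$A_m=(C+A_1+\cdots+A_{m-1}) \bmod 2.$$

Draw arcs from $C$ to every attribute and from $A_1,\dots,A_{m-1}$ to $A_m$. This network has structural order $m$. Every assignment to the attributes has positive probability and forces $C$ to equal its parity, so $f_C$ is an $m$-XOR.

### 4.2 Ties and Examples of Probability Zero

Neither convention in Definition 3 can be dropped. If ties could be broken separately for each example, then a network with no arcs and uniform tables would represent every function.

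Suppose instead that examples of probability zero were assigned a default class, say $1$. For $m\ge2$, let $A_1,\dots,A_{m-1}$ be independent uniform bits, and let their common child $A_m$ equal their sum modulo $2$. Let $C$ be an isolated binary node with $P(C=0)=2/3$. Even examples then receive class $0$, while odd examples have probability zero and receive class $1$. A network of structural order $m-1$ would thus compute an $m$-XOR.

The theorem must therefore be read as a statement about examples on which the posterior is defined. Zero entries in the tables, and posteriors equal to $0$ or $1$, are allowed throughout.

## 5. Conclusion

We have proved the representational upper bound of Zhang and Ling from a single inequality. A classifier containing an $m$-XOR gives the even half of an $(m+1)$-dimensional cube a larger product of probabilities than the odd half, and only a table involving all $m+1$ variables can cause that difference.

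The proof uses the factorization (1), but neither acyclicity nor the normalization of the tables. It therefore applies unchanged to any distribution on nominal variables that is a product of nonnegative factors: some factor must involve the class and every attribute of the XOR.
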